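\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{section}
\numberwithin{theorem}{section}
\numberwithin{corollary}{section}

\title{Simplifying the Symmetric Equilibrium Analysis of Revert Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Symmetric Equilibrium Under Revert Penalties}
\authorrunning{}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Zhu, Wan, Moallemi, Robinson, and Bachu model revert protection by an auction in which
losing bidders forfeit part of their fees. Their main theorem gives the unique symmetric
equilibrium when the prize exceeds the base fee and at least one revert penalty is
positive. We give a short, self-contained proof of the whole theorem, including the
uniqueness claim, which the original argument leaves incomplete. The proof needs no
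analysis of the support of the bid distribution. The rank of an agent's own bid is
uniformly distributed, and one equation linking bid and rank determines the payoff, the
abstention probability, and the distribution of bids. The argument extends to strategies
with atoms and to a submission fee smaller than the net prize.
\end{abstract}

\section{Introduction and Background}

When several searchers compete for one arbitrage opportunity on a blockchain, only one
transaction succeeds. The others revert, and without revert protection their senders are
still charged. Zhu et al.\ \cite{zhu} measure the effect of these charges on revenue and
blockspace. Their conclusions rest on one result \cite[Theorem 3.3]{zhu}: if the
opportunity is worth more than the base fee and some revert penalty is positive, then the
auction has exactly one symmetric equilibrium, it is given by an explicit formula, and it
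leaves searchers no profit. How much work does this result require?

In this paper, we show that uniqueness takes one paragraph and existence another. The only
tool is the fact that $F(B)$ is uniform when a random variable $B$ has continuous
distribution function $F$.

\subsection{The Indifference Method}

The proof in \cite[Appendix A.3]{zhu} sets the payoff of every bid equal to zero, solves
for the bid distribution, and checks that the solution is an equilibrium. This proves
existence. It does not prove uniqueness, because equilibrium forces indifference only among
the actions that are used. An equilibrium might conceivably skip some bids, or have no
abstention and a positive payoff.

The usual way to complete such a proof is to locate the support first. One shows by
separate deviations that the support has no gaps and that it begins at zero. One then finds
the payoff, the abstention probability, and the upper end of the support, and solves the
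indifference equation on the resulting interval.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A uniqueness proof without support analysis.} We use indifference only at an
  agent's own random bid, where it is automatic, and solve for the bid in terms of its
  rank. The rank is uniform whatever the support looks like. Thus we never exclude gaps,
  locate an endpoint, or show that bids are bounded (Theorem \ref{thm:main}). For
  existence we keep the direct verification of \cite{zhu}.
\item \textbf{Consequences.} The revenue and blockspace formulas of \cite{zhu} follow in a
  few lines, with two signs corrected (Corollary \ref{cor:revenue}).
\item \textbf{Extensions.} The model of \cite{zhu} requires continuous bid distributions.
  The standard tie-breaking argument removes this requirement (Theorem \ref{thm:atoms}),
  and a change of parameters adds a submission fee smaller than the net prize
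  (Theorem \ref{thm:fee}).
\end{itemize}

\subsection{Literature Review}

Priority gas auctions were documented by Daian et al.\ \cite{daian}. The model studied here
and its equilibrium formula are due to Zhu et al.\ \cite{zhu}. The model is a relative of
the all-pay auction with a minimum outlay of Hillman and Samet \cite{hillman} and of the
costly bidding game of Lang and Rosenthal \cite{lang}. Characterizing mixed equilibria
through their atoms and supports is classical \cite{varian,hillman,baye,barut}. For a
recent treatment of rank-based contests, see Golrezaei, Hajiaghayi, and Shin
\cite{golrezaei}, who obtain existence topologically and uniqueness from properties of the
equilibrium distribution.

Quantiles are also a familiar device in auction theory \cite{bulow}. The nearest precedent
for our argument is Baranski and Goel \cite[Section 3]{baranski}, who write equilibrium
effort in a contest as a function of a uniform rank in order to compute its mean. They do
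so after proving that the support is an interval starting at zero and deducing uniqueness
from this. Likewise, Ding \cite{ding} solves two-bidder all-pay auctions in quantile space,
taking the no-gap property as an input. The representation by ranks is therefore not ours.
Our observation is that it can come first, and that the support analysis is then
unnecessary.

\section{Model}

\subsection{Auction Description}

We use the model of \cite{zhu}. Each of $N\geq2$ agents either abstains, earning zero, or
bids a priority fee $b\geq0$. The highest bidder receives the value $V$ and pays $g+b$,
where $g>0$ is the base fee. Ties are broken uniformly at random. A losing bidder pays
$r_1g+r_2b$, where $r_1,r_2\in[0,1]$ are the revert penalty rates.

\begin{assumption}
Throughout, $V>g$.
\end{assumption}

We abbreviate the net prize and the fixed part of the penalty by
\[
  m\triangleq V-g>0, \qquad a\triangleq r_1g\geq0 .
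\]
A bid $b$ thus earns $m-b$ if it wins and costs $a+r_2b$ if it loses.

\subsection{Strategy Spaces and Payoffs}

As in \cite{zhu}, a mixed strategy is a pair $(p,F)$. The agent abstains with probability
$p$ and otherwise draws a bid from $F$, a continuous cdf with $F(0)=0$. Agents randomize
independently. A \emph{symmetric equilibrium} is a strategy that maximizes an agent's
expected payoff when all other agents use it.

Suppose the other agents use $(p,F)$. A bid $b$ beats any one of them with probability
\[
  G(b)\triangleq p+(1-p)F(b),
\]
which we call the \emph{rank} of $b$. Its expected payoff is
\begin{equation}\label{eq:payoff}
  u(b)=G(b)^{N-1}(m-b)-\bigl(1-G(b)^{N-1}\bigr)(a+r_2b).
\end{equation}
Collecting the multiples of $b$ gives $u(b)=A(G(b))-b\,C(G(b))$, where
\[
  A(t)\triangleq(m+a)t^{N-1}-a, \qquad C(t)\triangleq t^{N-1}+r_2\bigl(1-t^{N-1}\bigr).
\]
Here $A(t)$ is the payoff at rank $t$ before priority fees, and $C(t)$ is the expected
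fraction of the bid that is paid. Note that $C(t)>0$ for $0<t\leq1$.

\section{Equilibrium}

The following is \cite[Theorem 3.3]{zhu}. Its proof is in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose $V>g$ and $(r_1,r_2)\neq(0,0)$. Then there is exactly one symmetric equilibrium,
namely
\begin{gather*}
  p^*=\left(\frac{a}{m+a}\right)^{\frac1{N-1}},\\
  F^*(b)=\frac1{1-p^*}\left(\left(\frac{a+r_2b}{m-b+a+r_2b}\right)^{\frac1{N-1}}-p^*\right),
  \qquad 0\leq b\leq m,
\end{gather*}
where $m=V-g$ and $a=r_1g$. In this equilibrium every agent has expected payoff zero.
\end{theorem}

The idea is that some equilibrium bids have rank arbitrarily close to $p$. These bids win
barely more often than a zero bid and cost at least as much, so the zero bid must be
optimal too. This fixes the payoff and the abstention probability. Indifference is then a
linear equation for the bid in terms of its rank.

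The proof also yields a direct way to play the equilibrium: draw $t$ uniformly from
$[0,1]$, abstain if $t\leq p^*$, and otherwise bid $A(t)/C(t)$.

\section{Implications for Sequencer Design}

We next recover \cite[Theorems 4.1 and 4.2]{zhu}, using the same accounting argument.
Revenue is the sum of all payments. It splits into a part from base fees and a part from
priority fees.

\begin{corollary}\label{cor:revenue}
In the equilibrium of Theorem \ref{thm:main}, let $s\triangleq1-(p^*)^N$ and
$n\triangleq N(1-p^*)$. Then:
\begin{itemize}
\item The expected outcomes are
\begin{align*}
  \mathbb{E}[\mathsf{Revenue}]&=Vs, &
  \mathbb{E}[\mathsf{BaseRevenue}]&=(g-a)s+an,\\
  \mathbb{E}[\mathsf{SubmittedTXs}]&=n, &
  \mathbb{E}[\mathsf{PriorityRevenue}]&=(m+a)s-an.
\end{align*}
\item None of these depends on $r_2$. Expected revenue and expected submissions decrease in
  $r_1$. Expected revenue equals $V$ if $r_1=0$ and decreases in $N$ if $r_1>0$.
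\item If $r_1>0$ and $\lambda\triangleq\log(1+m/a)$, then as $N\to\infty$,
\begin{align*}
  \mathbb{E}[\mathsf{Revenue}]&\to\frac{Vm}{m+a}, &
  \mathbb{E}[\mathsf{BaseRevenue}]&\to\frac{(g-a)m}{m+a}+a\lambda,\\
  \mathbb{E}[\mathsf{SubmittedTXs}]&\to\lambda, &
  \mathbb{E}[\mathsf{PriorityRevenue}]&\to m-a\lambda.
\end{align*}
\end{itemize}
\end{corollary}

Searchers earn nothing on average, so expected payments equal the expected value extracted.
This is the rent dissipation of \cite{hillman}. In \cite[Theorem 4.1]{zhu}, the two terms
$a\lambda$ are printed with the opposite signs. That is a slip: at $r_1=1$ it would make
the limiting base revenue negative.

\section{Extensions}

\paragraph{\textbf{Strategies with Atoms.}}
Continuity of $F$ is part of the model in \cite{zhu}, but it need not be assumed.

\begin{theorem}\label{thm:atoms}
Suppose $V>g$ and $(r_1,r_2)\neq(0,0)$. If agents may draw bids from arbitrary probability
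distributions on $[0,\infty)$, then $(p^*,F^*)$ is still the unique symmetric equilibrium.
\end{theorem}

The reason is the classical one \cite{varian,hillman}: an agent who expects to tie would
rather bid slightly more.

\paragraph{\textbf{Submission Fees.}}
In Scheme 2 of \cite{zhu}, every participant also pays a fee $c$, win or lose. This gives
the same game with different values of $m$ and $a$.

\begin{theorem}\label{thm:fee}
Suppose $0<c<V-g$ and $r_1,r_2\in[0,1]$, possibly both zero. Whether or not atoms are
allowed, the auction with fee $c$ has exactly one symmetric equilibrium. It is given by the
formulas of Theorem \ref{thm:main} with $m=V-g-c$ and $a=r_1g+c$, and every agent has
expected payoff zero.
\end{theorem}

These are the mixed-strategy formulas of \cite[Theorem 5.2]{zhu}, except that the range of
bids is $[0,V-g-c]$ rather than the interval $[0,V-g]$ stated there. Like \cite{zhu}, we do
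not characterize asymmetric mixed equilibria.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two textbook facts.
\begin{itemize}
\item[(i)] \emph{In a symmetric equilibrium with payoff $v$, no action earns more than $v$,
  and the action drawn earns exactly $v$ almost surely.} Indeed, abstaining is a permitted
  deviation. So is bidding uniformly on $[b,b+\varepsilon]$, whose payoff tends to $u(b)$
  as $\varepsilon\downarrow0$ because $u$ is continuous. The payoff of the action drawn is
  thus at most $v$ and has mean $v$.
\item[(ii)] \emph{If $B$ has continuous cdf $F$, then $F(B)$ is uniform on $[0,1]$.}
  Indeed, for $0<x<1$ let $b$ be the largest point with $F(b)=x$. Then
  $\mathbb{P}(F(B)\leq x)=\mathbb{P}(B\leq b)=x$.
\end{itemize}

\paragraph{Uniqueness.}
Let $(p,F)$ be a symmetric equilibrium with payoff $v\geq0$. We have $p<1$, since otherwise
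a zero bid would earn $m>0=v$. Draw $B\sim F$. By (ii), its rank $T\triangleq G(B)$ is
uniform on $[p,1]$, and by (i),
\begin{equation}\label{eq:key}
  v=A(T)-B\,C(T)\qquad\text{almost surely.}
\end{equation}
Since $B\,C(T)\geq0$, we have $v\leq A(t)$ for almost every $t\in[p,1]$. Letting
$t\downarrow p$ gives
\[
  v\leq A(p)=u(0)\leq v .
\]
If $p>0$, then abstention is used, so $v=0$. If $p=0$, then $v=A(0)=-a\leq0$, so again
$v=0$. Hence $A(p)=0$, which means $p=p^*$. Now \eqref{eq:key} reads
\[
  B=\frac{A(T)}{C(T)}\quad\text{almost surely, with $T$ uniform on $[p^*,1]$.}
\]
This determines the distribution of $B$, so there is at most one symmetric equilibrium.

\paragraph{Existence.}
For $0\leq b\leq m$, put
\[
  q(b)\triangleq\frac{a+r_2b}{(m-b)+(a+r_2b)} .
\]
The denominator is positive, because $m>0$ and $a+r_2b>0$ for $b>0$. As $a+r_2b$ is
nondecreasing and $m-b$ is decreasing, $q$ rises continuously from $(p^*)^{N-1}<1$ to $1$.
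So $F^*$ is a continuous cdf with $F^*(0)=0$ and $F^*(m)=1$. Against $(p^*,F^*)$ we have
$G^{N-1}=q$ on $[0,m]$, so \eqref{eq:payoff} gives $u(b)=0$ there, while $u(b)=m-b<0$ for
$b>m$. Thus $(p^*,F^*)$ earns zero and no deviation earns more. \qed

\subsection{Proof of Corollary \ref{cor:revenue}}

The auction has a winner with probability $s$, and the expected number of participants is
$n$. Expected payoffs sum to zero, so expected payments are $Vs$. In base fees, every
participant pays $a$ and the winner pays a further $g-a$. This gives the base revenue, and
subtracting it from $Vs$ gives the priority revenue.

The probability $p^*$ does not involve $r_2$, increases in $r_1$, and vanishes at $r_1=0$.
If $r_1>0$, then $p^*=e^{-\lambda/(N-1)}$ with $\lambda>0$. Hence, as $N$ grows,
$s=1-e^{-\lambda N/(N-1)}$ decreases to $1-e^{-\lambda}=m/(m+a)$, and $n\to\lambda$.
Substituting gives the four limits. \qed

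\subsection{Proof of Theorem \ref{thm:atoms}}\label{app:atoms}

Against $(p^*,F^*)$, every bid ties with probability zero, so the existence proof is
unchanged. For uniqueness, let $(p,F)$ be a symmetric equilibrium. As before, $p<1$. By
Theorem \ref{thm:main}, it suffices to show that $F$ has no atoms.

Suppose $b$ is an atom. Then $b$ is a best response. All the other agents bid $b$ with
positive probability, so the probability $w$ that $b$ wins satisfies $0<w<G(b)^{N-1}$.
Since $b$ does at least as well as abstaining and $w>0$, we have $b\leq m$. The bid
$b+\varepsilon$ wins with probability between $G(b)^{N-1}$ and $G(b+\varepsilon)^{N-1}$.
Since $G$ is right-continuous, the gain from switching to this bid tends, as
$\varepsilon\downarrow0$, to
\[
  \bigl(G(b)^{N-1}-w\bigr)\,(m-b+a+r_2b).
\]
Both factors are positive, the second being the denominator of $q(b)$. This contradicts the
optimality of $b$. \qed

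\subsection{Proof of Theorem \ref{thm:fee}}

With $m=V-g-c$ and $a=r_1g+c$, a bid $b$ again earns $m-b$ if it wins and costs $a+r_2b$ if
it loses. The proofs in Appendices \ref{app:main} and \ref{app:atoms} use only that $m>0$
and that $a$ and $r_2$ are nonnegative and not both zero. These conditions hold because
$0<c<V-g$. \qed

\end{document}
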